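\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Identity Suffices for EM on Mixtures of Two Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Tzamos and Zampetakis proved that population Expectation-Maximization (EM) converges globally, at an explicit geometric rate, on a balanced mixture of two Gaussians with known covariance. We give a one-page proof of their theorem, with the same rate, in every dimension. It rests on an exact formula for the error after one step, from which both the sign and the size of the error can be read off. The EM map is never differentiated, and the only analytic input is the Gaussian moment generating function. Together with standard concentration inequalities, the same argument gives their finite-sample bound of $\tilde O(d/\eps^2)$.
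\end{abstract}

\section{Introduction}

The \emph{Expectation-Maximization (EM) algorithm} \cite{DLR77} fits a latent variable model by alternating two steps. It computes the posterior of the latent variables under the current parameters, and then maximizes the complete log-likelihood averaged over that posterior. The basic model for which its global behavior is understood is the mixture
\[
 \tfrac12\N(\mu_1,\Sigma)+\tfrac12\N(\mu_2,\Sigma)
\]
on $\mathbb{R}^d$, with $\Sigma$ known and positive definite. The purpose of this paper is to simplify the proof of the convergence theorem of Daskalakis, Tzamos and Zampetakis \cite{DTZ17} for this model.

\paragraph{Population EM.}
With infinitely many samples the midpoint of the two means is known, so we may take them to be $\pm\mu$. The main theorem of \cite{DTZ17}, stated precisely as Theorem~\ref{thm:multi} below, is the following.

\begin{inftheorem}[Population EM]
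If the starting point is closer to one of $\pm\mu$ than to the other, EM converges geometrically to the closer one. The contraction factor has a closed form and never gets worse along the trajectory. From an equidistant starting point, EM converges to $0$.
\end{inftheorem}

The original proof is a sensitivity argument. It shows that the one-dimensional update is monotone in the current guess, applies the mean value theorem in the true mean, and bounds the resulting derivative by two integral lemmas. Two further lemmas show that the contraction factor is monotone in higher dimensions.

We compute the error instead. In one dimension with unit variance, if the true mean is $b$, one step takes the guess $a$ to the point $\alpha$ given by
\begin{equation}\label{eq:intro}
 \alpha-b=e^{-b^2/2}\,\E\left[\frac{Z\sinh((a-b)Z)}{\cosh(aZ)}\right],\qquad Z\sim\N(0,1).
\end{equation}
The integrand has the sign of $a-b$, so $b$ is a fixed point and EM never overshoots it. The rate of \cite{DTZ17} follows on replacing the denominator by $1$ if $a\le b$, and by $\cosh((a-b)Z)$ if $a>b$. The identity behind \eqref{eq:intro} also handles the other $d-1$ directions, and monotonicity of the rate takes one chain of inequalities. The complete proof consists of Lemma~\ref{lem:identity} and Section~\ref{sec:multi}.

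\paragraph{Finite-Sample EM.}
The two lemmas of the population proof also apply to a noisy step. In Section~\ref{sec:sample} we use them to recover the sample guarantees of \cite{DTZ17}, for the three-stage algorithm of that paper. Write $\mathrm{SNR}$ for half the Mahalanobis distance between the means.

\begin{inftheorem}[Finite-Sample EM]
For $\eps\le\mathrm{SNR}$, randomly initialized EM with one restart finds both means to Mahalanobis accuracy $\eps$ from $\tilde O(1+d/\eps^2)\cdot\mathrm{poly}(1/\mathrm{SNR})$ samples. The number of iterations is logarithmic in $d$.
\end{inftheorem}

\paragraph{Related Work on EM for Two Gaussians.}
Local convergence was proved by Balakrishnan, Wainwright and Yu \cite{BWY17}. Global convergence is due independently to \cite{DTZ17} and to Xu, Hsu and Maleki \cite{XHM16}, whose theorem does not give an explicit rate. Qian, Zhang and Chen \cite{QZC19} extend the sensitivity argument to log-concave components. Wu and Zhou \cite{WZ21} use monotonicity and concavity of the one-dimensional map. For bounded SNR and a known midpoint they obtain sharper sample bounds than those considered here, with no sample splitting or restart.

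Several of our ingredients come from these works. From \cite{DTZ17} we keep the $\tanh$ form of the update, its decomposition along and across the current guess, and the quantity $m(\lambda)$ that governs the rate. Our bound on $\rho$ for $a\le b$ in Lemma~\ref{lem:identity} is the computation in their Lemma~2. In Section~\ref{sec:sample}, the quartile argument, the comparison with the power method and the direction-by-direction treatment of the noise are also theirs. Changing measure to a standard Gaussian is a common device, used for instance in \cite{WZ21}, whose Lemma~3 contains the case $a=b$ of our bound on $r$. What is new, to our knowledge, is the use of \eqref{eq:intro} for all $a$ and $b$, and the shortened arguments that result.

\section{Preliminaries}\label{sec:prelim}

Write $\ip{x}{y}_\Sigma=x^T\Sigma^{-1}y$ and $\norm{x}_\Sigma^2=\ip{x}{x}_\Sigma$. Under the guess $\pm\lambda$ for the means, the posterior probability that $x$ came from the component at $\lambda$ is $w(x)=\frac12(1+\tanh\ip{\lambda}{x}_\Sigma)$. Population EM replaces $\lambda$ by $\E[w(x)x]/\E[w(x)]$, with $x$ drawn from the true mixture. That mixture is symmetric, so $\E[w(x)]=\frac12$ and $\E[x]=0$. As $x\tanh\ip{\lambda}{x}_\Sigma$ is even in $x$, the iteration is
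\begin{equation}\label{eq:EM}
 \lambda^{(t+1)}=M(\lambda^{(t)}),\qquad
 M(\lambda)=\E_{x\sim\N(\mu,\Sigma)}\big[x\tanh\ip{\lambda}{x}_\Sigma\big].
\end{equation}
Multiplying $x$, $\lambda$ and $\mu$ by $\Sigma^{-1/2}$ preserves \eqref{eq:EM} and makes the inner product Euclidean. All proofs therefore take $\Sigma=I$. Throughout, $Z$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$.

\section{Convergence in One Dimension}\label{sec:single}

\begin{theorem}[{\cite[Theorem 1]{DTZ17}}]\label{thm:single}
Let $d=1$, $\Sigma=\sigma^2$ and $\lambda^{(0)},\mu>0$. Then
\[
 |\lambda^{(t+1)}-\mu|\le\kappa^{(t)}|\lambda^{(t)}-\mu|,\qquad
 \kappa^{(t)}=\exp\left(-\frac{\min(\lambda^{(t)},\mu)^2}{2\sigma^2}\right),
\]
and $\kappa^{(t)}$ is non-increasing in $t$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:identity} below gives $\lambda^{(t+1)}-\mu=r(\lambda^{(t)}-\mu)$ with $0\le r\le\kappa^{(t)}$. In particular $\lambda^{(t+1)}$ lies between $\lambda^{(t)}$ and $\mu$, so $\min(\lambda^{(t)},\mu)$ does not decrease.
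\end{proof}

\begin{lemma}\label{lem:identity}
Let $a>0$, $b\ge0$ and $X\sim\N(b,1)$, and put
\[
 \alpha=\E[X\tanh(aX)],\qquad \rho=\E[1-\tanh(aX)].
\]
Then $\alpha-b=r(a-b)$, where both $r$ and $\rho$ lie in $[0,e^{-\min(a,b)^2/2}]$.
\end{lemma}

\begin{proof}
Let $h=a-b$. Since $1-\tanh y=e^{-y}/\cosh y$ and $\phi(x-b)=e^{bx-b^2/2}\phi(x)$,
\[
 (1-\tanh(ax))\,\phi(x-b)=e^{-b^2/2}\,\frac{\cosh(hx)-\sinh(hx)}{\cosh(ax)}\,\phi(x).
\]
Integrate this identity against $1$ and against $-x$. The left side gives $\rho$ and $\alpha-b$, and the odd terms on the right vanish. Hence $\alpha-b=rh$ and
\begin{equation}\label{eq:exact}
 \rho=e^{-b^2/2}\,\E\left[\frac{\cosh(hZ)}{\cosh(aZ)}\right],\qquad
 r=e^{-b^2/2}\,\E\left[\frac{Z\sinh(hZ)/h}{\cosh(aZ)}\right],
\end{equation}
where $\sinh(hZ)/h$ means $Z$ if $h=0$. Both integrands are nonnegative.

If $a\le b$, use $\cosh(aZ)\ge1$. Both numerators have mean $e^{h^2/2}$, because $\E[e^{hZ}]=e^{h^2/2}$ and $\E[Ze^{hZ}]=he^{h^2/2}$. As $b=a+|h|$, we get $r,\rho\le e^{(h^2-b^2)/2}\le e^{-a^2/2}$.

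If $a>b$, use $\cosh(aZ)\ge\cosh(hZ)$. The integrands are at most $1$ and $Z\tanh(hZ)/h\le Z^2$ respectively, so $r,\rho\le e^{-b^2/2}$.
\end{proof}

\section{Convergence in Any Dimension}\label{sec:multi}

A point $\lambda$ is closer to $\mu$ than to $-\mu$ in the norm $\norm{\cdot}_\Sigma$ exactly when $\ip{\lambda}{\mu}_\Sigma>0$. For $\lambda\ne0$ let
\[
 m(\lambda)=\min\left(\norm{\lambda}_\Sigma,\ \frac{\ip{\lambda}{\mu}_\Sigma}{\norm{\lambda}_\Sigma}\right).
\]

\begin{theorem}[{\cite[Theorem 2]{DTZ17}}]\label{thm:multi}
If $\ip{\lambda^{(0)}}{\mu}_\Sigma>0$, then for all $t\ge0$
\[
 \norm{\lambda^{(t+1)}-\mu}_\Sigma\le\kappa^{(t)}\norm{\lambda^{(t)}-\mu}_\Sigma,\qquad
 \kappa^{(t)}=\exp\left(-\frac{m(\lambda^{(t)})^2}{2}\right)<1,
\]
and $\kappa^{(t)}$ is non-increasing in $t$. If $\ip{\lambda^{(0)}}{\mu}_\Sigma<0$, the same holds with $-\mu$ in place of $\mu$. If $\ip{\lambda^{(0)}}{\mu}_\Sigma=0$, then $\lambda^{(t)}\to0$.
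\end{theorem}

\begin{proof}
Given $\lambda\neq0$, write
\begin{equation}\label{eq:frame}
 \lambda=au,\qquad \mu=bu+\nu,\qquad\text{with } a>0,\quad \norm{u}=1,\quad \nu\perp u,
\end{equation}
so that $m(\lambda)=\min(a,b)$. For $x\sim\N(\mu,I)$, the coordinate $X=\ip{u}{x}\sim\N(b,1)$ is independent of $x-Xu$, which has mean $\nu$. So for $b\ge0$, in the notation of Lemma~\ref{lem:identity},
\begin{equation}\label{eq:split}
 M(\lambda)=\alpha u+(1-\rho)\nu .
\end{equation}
If $b>0$, Lemma~\ref{lem:identity} shows that Lemma~\ref{lem:geometry} below applies to $M(\lambda)$ with $k=e^{-m(\lambda)^2/2}$. The first claim follows by induction on $t$. The second follows because $M$ is odd.

If $b=0$, then $\rho=1$ by symmetry, so $M(\lambda)=\alpha u$ with $0<\alpha=\E[Z\tanh(aZ)]<a$. The iterates stay on the ray through $u$, and their norms decrease to a solution of $a=\E[Z\tanh(aZ)]$, which must be $0$. Finally, $M(0)=0$.
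\end{proof}

\begin{lemma}\label{lem:geometry}
In the notation \eqref{eq:frame}, suppose $b>0$. Let $r,\rho$ be any numbers in $[0,k]$, where $k\le1$, and put $\alpha=b+r(a-b)$ and $\lambda'=\alpha u+(1-\rho)\nu$. Then
\[
 \norm{\lambda'-\mu}\le k\norm{\lambda-\mu}\qquad\text{and}\qquad m(\lambda')\ge m(\lambda).
\]
\end{lemma}

\begin{proof}
We have $\lambda-\mu=(a-b)u-\nu$ and $\lambda'-\mu=r(a-b)u-\rho\nu$, which gives the first inequality. Let $m=\min(a,b)$. Since $\alpha$ lies between $a$ and $b$, we have $\norm{\lambda'}\ge\alpha\ge m$, and therefore
\[
 \ip{\lambda'}{\mu}=\alpha b+(1-\rho)\norm{\nu}^2
 \ge\frac m\alpha\Big(\alpha^2+(1-\rho)^2\norm{\nu}^2\Big)
 =\frac m\alpha\norm{\lambda'}^2\ge m\norm{\lambda'}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. It follows that the fixed points of $M$ are exactly $0$ and $\pm\mu$, and that $0$ is unstable when $\mu\ne0$.

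\begin{remark}
Our wording differs from the formal statement in \cite{DTZ17} in two places. There $\kappa^{(t)}$ is called decreasing, which has to be read weakly: it is constant when $d=1$ and $\lambda^{(0)}\ge\mu>0$. That statement also says that an equidistant start reaches $0$ in one step. This fails for $\lambda^{(0)}\ne0$, since $\alpha>0$ above. The correct conclusion is convergence to $0$, as in the informal theorem of \cite{DTZ17} and in \cite[Theorem 2]{XHM16}.
\end{remark}

\section{An Illustration: The Ten Steps}\label{sec:ten}

For $a\ge b$, formula \eqref{eq:exact} also gives a bound that does not depend on $a$:
\begin{equation}\label{eq:far}
 0\le\alpha-b\le e^{-b^2/2}\,\E[Z\tanh(hZ)]\le e^{-b^2/2}\,\E|Z|\le e^{-b^2/2}.
\end{equation}
In one dimension, start at any $\lambda^{(0)}\ge\mu>0$, including the limit $\lambda^{(0)}=+\infty$. Using \eqref{eq:far} for the first step and Lemma~\ref{lem:identity} afterwards,
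\[
 0\le\lambda^{(t)}-\mu\le\sigma\, e^{-t\mu^2/(2\sigma^2)}\qquad(t\ge1).
\]
For $\mu/\sigma\ge1$ and $t=10$ the error is at most $e^{-5}\sigma<0.01\,\sigma$, which is the claim in the title of \cite{DTZ17}.

\section{The Sample-Based Setting}\label{sec:sample}

Now both means are unknown. We apply $\Sigma^{-1/2}$ to the data, so that $\Sigma=I$ and Mahalanobis distance is Euclidean. Let $\mu=(\mu_1-\mu_2)/2$ and $s=\norm{\mu}=\mathrm{SNR}$. Fix an accuracy $0<\eps\le s$ and a failure probability $0<\eta<1$. The algorithm uses $s$ only through bounds $H\ge1+s^{-2}$ and $K\ge\max(1,s)$, and $K$ may be arbitrarily large at no cost. With $C$ a large absolute constant, set
\begin{gather*}
 \theta=\frac{\eta}{80\sqrt d},\qquad T_0=\lceil 2H\log(1/\theta)\rceil,\qquad T=1+\lceil64H\log(2+8/\eps)\rceil,\\
 L=\log(dT/\eta),\qquad n=\lceil CT^2(1+d/\eps^2)L\rceil .
\end{gather*}
Given a center $c$ and a batch of samples $x_1,\dots,x_n$, the EM step on the symmetrized points $\pm(x_i-c)$ is
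\[
 \widehat M(\lambda)=\frac1n\sum_{i=1}^n(x_i-c)\tanh\ip{\lambda}{x_i-c}.
\]
The algorithm of \cite{DTZ17}, with our choice of parameters, has three stages.
\begin{enumerate}
\item \textbf{Centering.} From one batch, compute each coordinate of $c$ as the average of the first and third empirical quartiles of that coordinate.
\item \textbf{Initialization.} On a second batch, let $R=\max(1,\max_i\norm{x_i-c})$. Draw a uniform unit vector $g$ and take any $0<\tau\le R^{-3T_0}\sqrt{\theta/T_0}$. Apply $\widehat M$ to $\tau g$ a total of $T_0$ times, and let $u_0$ be the unit vector in the direction of the result.
\item \textbf{Main run.} From $\lambda^{(0)}=Ku_0$, take $T$ steps $\lambda^{(t+1)}=\widehat M(\lambda^{(t)})$, each on a fresh batch.
\end{enumerate}

\begin{theorem}[{cf.\ \cite[Theorem 3]{DTZ17}}]\label{thm:sample}
With probability at least $1-\eta$, the points $c\pm\lambda^{(T)}$ are within $\eps$ of $\mu_1$ and $\mu_2$, in some order. For $H=O(1+s^{-2})$, the algorithm uses
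\[
 (T+2)n=\tilde O\big((1+d/\eps^2)(1+s^{-6})\big)\cdot\log(2/\eta)
\]
samples and $O\big((1+s^{-2})(\log(d/\eta)+\log(2+1/\eps))\big)$ iterations. Here $\tilde O$ hides only logarithmic factors in $d$ and $1/\eps$.
\end{theorem}

We use four standard inequalities, valid for all $y>0$.
\begin{enumerate}
\item[(a)] An average of $n$ independent variables in $[-1,1]$ is more than $y$ from its mean with probability at most $2e^{-ny^2/2}$ \cite[Theorem 2.8]{BLM13}.
\item[(b)] An $\ell$-Lipschitz function of a standard Gaussian vector is more than $\ell y$ from its mean with probability at most $2e^{-y^2/2}$ \cite[Theorem 5.6]{BLM13}.
\item[(c)] The empirical distribution function of $n$ i.i.d.\ real samples is more than $y$ from the true one in supremum norm with probability at most $2e^{-2ny^2}$ \cite{Mas90}.
\item[(d)] With probability at least $1-2e^{-y^2/2}$, an $n\times d$ standard Gaussian matrix $G$ satisfies $|\norm{Gv}-\sqrt n|\le\sqrt d+y$ for all unit vectors $v$ \cite[Corollary 5.35]{Ver12}.
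\end{enumerate}
Call an event \emph{likely} if, given the earlier stages and steps, it fails with probability at most $\eta/(12T)$. Deviations are measured in the units
\begin{equation}\label{eq:units}
 \gamma=\sqrt{\frac Ln}\le\frac1{\sqrt C\,H},\qquad
 \xi=\sqrt d\,\gamma\le\frac{\eps}{\sqrt C\,T}\le\frac{\min(s,s^2)}{\sqrt C}.
\end{equation}
Below, the constants in $O(\cdot)$ are absolute and do not depend on $C$.

\subsection{Centering}

\begin{lemma}\label{lem:center}
On a likely event, $\delta=(\mu_1+\mu_2)/2-c$ satisfies $\norm{\delta}=O(\xi)$.
\end{lemma}

\begin{proof}
Measured from the true midpoint, a coordinate has distribution function $F(x)=\frac12\Phi(x+p)+\frac12\Phi(x-p)$ for some $p\ge0$. Its first quartile $q$ satisfies $\frac14\le\Phi(q+p)\le\frac12$, so $|q+p|\le1$. Thus $F'\ge\phi(2)/2$ within distance $1$ of $q$, and by symmetry within distance $1$ of the third quartile $-q$. By (c) and a union bound, it is likely that all $d$ empirical distribution functions have error $O(\gamma)$. Then so do their quartiles, and hence the coordinates of $c$.
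\end{proof}

From now on we fix such a $\delta$; in particular $\norm\delta\le\eps/4\le s/4$. Write each new sample as $x_i=(\mu_1+\mu_2)/2+\zeta_i(\mu+z_i)$, with a uniform sign $\zeta_i$ independent of $z_i\sim\N(0,I)$. The summands of $\widehat M$ are even in $x_i-c$, so
\begin{equation}\label{eq:folded}
 \widehat M(\lambda)=\frac1n\sum_i y_i\tanh\ip{\lambda}{y_i},\qquad y_i=\mu+w_i,\qquad w_i=z_i+\zeta_i\delta .
\end{equation}

\subsection{Initialization}

\begin{lemma}\label{lem:init}
On two likely events and an event of probability at least $1-\eta/2$, we have $|\ip{u_0}{\mu}|\ge3s/4$.
\end{lemma}

\begin{proof}
Let $S=\frac1n\sum_i y_iy_i^T$. By (b) and (d), it is likely that $\norm{\frac1n\sum_i w_i}=O(\xi)$, and likely that $(\frac1n\sum_i\ip{w_i}{v}^2)^{1/2}=1+O(\xi)$ for all unit $v$. Expanding $S$ and using \eqref{eq:units},
\[
 \norm{S-I-\mu\mu^T}=O(s\xi+\xi+\xi^2)\le0.01s^2 .
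\]
So $S$ has a top eigenvalue $\beta\ge1+0.99s^2$, and its other eigenvalues lie in $[0,1+0.01s^2]$. Their ratio to $\beta$ is at most $1-1/(2H)$. A top unit eigenvector $v$ satisfies $\beta\le1+\ip{v}{\mu}^2+0.01s^2$. Hence
\[
 |\ip{v}{\mu}|\ge0.98s,\qquad \norm{\beta^{-T_0}S^{T_0}g-\ip{g}{v}v}\le e^{-T_0/(2H)}\le\theta .
\]
Next we compare the EM iterates $\lambda_0=\tau g,\lambda_1,\dots,\lambda_{T_0}$ with the powers of $S$. From $|\tanh y|\le|y|$ and $|\tanh y-y|\le|y|^3$ we get $\norm{\lambda_t}\le R^{2t}\tau$ and $\norm{\lambda_{t+1}-S\lambda_t}\le R^4\norm{\lambda_t}^3$. Since $\norm S\le R^2$,
\[
 \norm{\lambda_{T_0}-\tau S^{T_0}g}\le\sum_{t<T_0}R^{2(T_0-1-t)}R^{4+6t}\tau^3\le T_0R^{6T_0}\tau^3\le\theta\tau .
\]
As $\beta\ge1$, the vector $\lambda_{T_0}/(\tau\beta^{T_0})$ is within $2\theta$ of $\ip gv v$. A uniform unit vector satisfies $\mathbb P(|\ip gv|<y)\le y\sqrt d$, so $|\ip gv|\ge40\theta$ with probability at least $1-\eta/2$. In that case $u_0$ is a multiple of a vector within $0.05$ of $v$, and $|\ip{u_0}{\mu}|\ge0.93s/1.05\ge3s/4$.
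\end{proof}

After exchanging the names of $\mu_1$ and $\mu_2$ if necessary, $m(\lambda^{(0)})\ge3s/4$.

\subsection{Analysis of the Main Run}

Up to a small additive error, a sample step has the form \eqref{eq:split} with a different value of $\rho$. This is enough, because Lemma~\ref{lem:geometry} allows any $\rho\in[0,k]$. Put $k=1-1/(64H)$, and note that
\begin{equation}\label{eq:k}
 e^{-s^2/32}\le1-\frac1{1+32s^{-2}}\le k-\frac1{64H}.
\end{equation}

\begin{lemma}\label{lem:step}
Fix $\lambda$ with $m(\lambda)\ge s/2$, and let $a,b,u,\nu,\alpha$ be as in \eqref{eq:frame} and \eqref{eq:split}. For a fresh batch, on three likely events,
\[
 \widehat M(\lambda)=\alpha u+(1-\hat\rho)\nu+\Delta,\qquad 0\le\hat\rho\le k,\qquad\norm\Delta\le\frac{\eps}{16T},
\]
where $\hat\rho=\frac1n\sum_i(1-\tanh(aX_i))$ and $X_i=\ip{u}{y_i}$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $u^\perp$. Substituting $y_i=X_iu+\nu+Pw_i$ in \eqref{eq:folded} gives the stated formula with
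\[
 \Delta=\Big(\frac1n\sum_iX_i\tanh(aX_i)-\alpha\Big)u+\frac1n\sum_i\tanh(aX_i)\,Pw_i .
\]
Condition on the signs $\zeta_i$. The $X_i\sim\N(b_i,1)$ are then independent, with $|b_i-b|\le\norm\delta$, so $\min(a,b_i)\ge s/4$. By Lemma~\ref{lem:identity} and (a), it is likely that $\hat\rho\le e^{-s^2/32}+O(\gamma)$. This is at most $k$ by \eqref{eq:units} and \eqref{eq:k}.

The function $x\tanh(ax)$ is $2$-Lipschitz for every $a$. So the coefficient of $u$ in $\Delta$ has mean at most $2\norm\delta$ in absolute value, and by (b) it is likely to be within $O(\gamma)$ of that mean. Given also the $X_i$, the last sum is Gaussian, with mean of norm at most $\norm\delta$ and covariance at most $I/n$. By (b), its norm is likely to be $O(\xi)$. Thus $\norm\Delta=O(\xi)\le\eps/(16T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Suppose $m(\lambda^{(t)})\ge s/2$, and write $\lambda^{(t+1)}=\lambda'+\Delta$ as in Lemma~\ref{lem:step}. By Lemma~\ref{lem:identity} and \eqref{eq:k}, we may apply Lemma~\ref{lem:geometry} to $\lambda'$. In particular $\norm{\lambda'}\ge s/2$, so adding $\Delta$ moves the unit vector along $\lambda'$ by at most $2\norm\Delta/\norm{\lambda'}\le4\norm\Delta/s$. It therefore lowers $m$ by at most $4\norm\Delta$. We obtain
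\[
 \norm{\lambda^{(t+1)}-\mu}\le k\norm{\lambda^{(t)}-\mu}+\frac\eps{16T},\qquad
 m(\lambda^{(t+1)})\ge m(\lambda^{(t)})-\frac s{4T}.
\]
Since $m(\lambda^{(0)})\ge3s/4$, these hold by induction for all $t<T$.

The first step removes the dependence on $K$. There $a=K\ge\max(1,b)$ and $\norm\nu\le3s/4\le b$. As $x(1-\tanh(ax))\le1$ for all $x$, we have $b(1-\tanh(aX_i))\le1+2|X_i-b|$. By (b) and $\E|Z|<1$, it is likely that $\frac1n\sum_i|X_i-b|\le1+\norm\delta$. Together with \eqref{eq:far}, this gives
\[
 \norm{\lambda^{(1)}-\mu}\le(\alpha-b)+\hat\rho\, b+\norm\Delta\le1+(3+2\norm\delta)+\norm\Delta\le4+\eps .
\]
Hence $\norm{\lambda^{(T)}-\mu}\le k^{T-1}(4+\eps)+\eps/16\le\eps/2+\eps/16$. Adding the centering error $\norm\delta\le\eps/4$ gives accuracy $\eps$. We used $3T+4\le6T$ likely events and one event of probability at least $1-\eta/2$, so the failure probability is at most $\eta$.
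\end{proof}

\begin{thebibliography}{BWY17}

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[BWY17]{BWY17}
S.~Balakrishnan, M.~J. Wainwright and B.~Yu.
Statistical guarantees for the EM algorithm: From population to sample-based analysis.
\emph{Annals of Statistics}, 45(1):77--120, 2017.

\bibitem[DLR77]{DLR77}
A.~P. Dempster, N.~M. Laird and D.~B. Rubin.
Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 39:1--38, 1977.

\bibitem[DTZ17]{DTZ17}
C.~Daskalakis, C.~Tzamos and M.~Zampetakis.
Ten steps of EM suffice for mixtures of two Gaussians.
In \emph{Conference on Learning Theory}, PMLR 65:704--710, 2017.
Numbering refers to the full version, arXiv:1609.00368.

\bibitem[Mas90]{Mas90}
P.~Massart.
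The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[QZC19]{QZC19}
W.~Qian, Y.~Zhang and Y.~Chen.
Global convergence of least squares EM for demixing two log-concave densities.
arXiv:1906.06776, 2019.

\bibitem[Ver12]{Ver12}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

\bibitem[WZ21]{WZ21}
Y.~Wu and H.~H. Zhou.
Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations.
\emph{Mathematical Statistics and Learning}, 4(3/4):143--220, 2021.
Numbering refers to arXiv:1908.10935.

\bibitem[XHM16]{XHM16}
J.~Xu, D.~Hsu and A.~Maleki.
Global analysis of Expectation Maximization for mixtures of two Gaussians.
In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1608.07630.

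\end{thebibliography}
\end{document}
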